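# Exact peer counting in static overlay networks: a single-token method

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider counting the peers of an overlay network, and summing a statistic over them, with one small message that walks along the links and leaves no state behind. The Random Tour method does this approximately, with guarantees that depend on the expansion of the overlay.

We show that it can be done exactly, with high probability, on every static, connected, undirected overlay with distinct identifiers. Suppose there are $N$ peers and $m$ links, and that identifiers have $O(\log N)$ bits. For every fixed $\varepsilon>0$, a randomised token of $(\log N)^{O(1/\varepsilon)}$ bits reports each peer exactly once and stops at its initiator after $O(m^{1+\varepsilon})$ hops. It knows nothing about the overlay except the identifier length. Any exact method needs $\Omega(m)$ hops. Within the same bounds, a token can list a minimum spanning tree.

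The natural route to exactness would be to replace the random tour by an Euler circuit. We prove that this is polynomially harder. With $S\ge\log_2N$ bits of memory, listing an Euler circuit in order takes $\Omega(N(N/S)^{1/5})$ steps in the worst case, even when all degrees are 2 or 4.

## 1 Introduction

A peer in an overlay network sees only its own links. The number $N$ of peers, or the sum of a statistic $\phi$ over them, therefore has to be measured. A spanning tree gives the exact answer, but every peer must then hold state for each measurement in progress.

Massoulié, Le Merrer, Kermarrec and Ganesh [15] proposed a stateless alternative, the Random Tour. One message performs a random walk and adds $\phi(j)/d_j$ to a counter whenever it visits a peer $j$ of degree $d_j$. Its return to the initiator yields an unbiased estimate. Accuracy requires repetition, and the bound on the number of repetitions grows as the expansion of the overlay deteriorates.

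We ask whether estimation error and dependence on expansion are the price of keeping no state at the peers. For static connected overlays with distinct $O(\log N)$-bit identifiers, they are not. For any fixed $\varepsilon>0$, a token of polylogarithmic size obtains the exact answer, with high probability, in $O(m^{1+\varepsilon})$ hops (Theorem 1). It needs no estimate of the spectral gap, and it decides by itself when to stop. The same bounds hold for listing a minimum spanning tree (Theorem 2).

Exact counting asks for more than a short walk that covers the overlay. Such a walk returns to the same peers many times, and counting the distinct items of an arbitrary stream exactly needs linear memory [2]. One can repeat the walk and extract a few identifiers each time, but this multiplies its cost by almost $N$.

When all degrees are even, a tempting remedy is to follow an Euler circuit. Peer $j$ is then visited exactly $d_j/2$ times, and the Random Tour counter has no variance. Theorem 3 shows that no token of polylogarithmic size can do this at almost linear cost, even if it may take detours between consecutive links of the circuit.

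Our method gives up control of the order in which peers are reported. We build a sequence of ever smaller virtual overlays, whose links are pieces of random tours in the previous one. These tours are determined by a short seed and can be followed in both directions. The virtual overlays give every peer a unique chain of ancestors, and the token traverses the resulting tree without storing it.

Section 2 discusses earlier work. Section 3 constructs the virtual overlays, and Section 4 uses them for counting and for spanning trees. Section 5 gives the lower bound, and Section 6 concludes.

## 2 Related Work

### 2.1 Counting techniques

The Sample&Collide method of [15], and the later estimators of [5, 12], approximate $N$ at sublinear cost when the overlay mixes rapidly. Lower bounds appear in [5, 11]. Ben-Hamou, Oliveira and Peres [5] also show that random walk estimators cannot stop by themselves in sublinear time without side information.

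Exact traversal is classical when peers can store data. Depth-first search is one example. Another is the rotor-router [18], which settles into a tour that uses every link once in each direction. A recent space-efficient algorithm for Euler circuits [10] uses $O(N)$ words of memory.

### 2.2 Traversal with little memory

A random walk covers any connected graph in $O(mN)$ expected steps [1], and a Metropolis walk does so in $O(N^2\log N)$ [16]. Reingold's algorithm [17] is deterministic and uses logarithmic space, with a large polynomial running time.

Broder, Karlin, Raghavan and Upfal [7] traded space for time by running short walks between random landmarks. That line of work led to Kosowski's bound $\tilde O(m+N^2/S)$ for deciding connectivity in space $S$ [13]; see also [3]. Repeating a Metropolis walk to extract the identifiers one at a time counts the peers in $\tilde O(N^3)$ hops, given a rough bound on $N$. We know of no published subquadratic bound for exact counting by a small stateless token, even with bounded degrees.

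Reverse search, due to Avis and Fukuda [4], lists vertices without repetition in little memory. It requires a locally computable parent function, which a general graph does not come with.

We use several existing ideas. Random landmarks come from [7], and repeatedly replacing a graph by a random smaller one is in the spirit of approximate Gaussian elimination [14]. Lemma 1 is a form of the ball exploration of Duncan, Kobourov and Kumar [9]. Section 4 applies reverse search at each level, and uses searches that stop at a vertex of higher random rank, as in [8]. Section 5 follows the block method of Borodin and Cook [6].

## 3 The Nested Tours method

The overlay is a fixed, connected, simple, undirected graph with $N\ge2$ peers and $m$ links. Peers have distinct identifiers of $b$ bits. A peer of degree $d$ numbers its links from 1 to $d$, and these numbers are its *ports*.

A *token* carries the whole state of the computation, including its working memory and a random seed drawn by the initiator. On reaching a peer it reads the identifier, the degree, the arrival port and any local data. It then chooses a port by which to leave. Peers retain nothing. The token knows $b$.

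Fix $\varepsilon\in(0,1]$ and put
$$h=4+\lceil 22/\varepsilon\rceil .$$
Let $\lambda$ be the least power of two with $\lambda\ge\max(200b,\lambda_0)$. Here $\lambda_0$ depends only on $h$, and is large enough for the numerical inequalities below. Constants hidden in exponents are absolute.

In Sections 3 and 4, a *graph* is an undirected multigraph with ports, of maximum degree at most $2\lambda$, whose vertices have distinct names of $2b$ bits. It may have loops and need not be connected. A *move* crosses an edge and reveals the vertex and port of arrival. We write $d(x,y)$ for distance and $B(x,r)$ for the ball of radius $r$, with $B(x,-1)=\emptyset$.

The *$k$ nearest vertices* of $x$ are the first $k$ in breadth-first order from $x$. A *naive search* is a breadth-first search that returns to $x$ after every probe. In at most $\lambda^{2h+2}$ moves it either exhausts the component or finds the $\lambda^h+1$ nearest vertices, together with shortest paths to them.

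This section turns a graph $H$, with vertex set $V$ and root $z$, into a much smaller graph $H'$. We describe the construction, prove two lemmas about it, and then analyse its cost and connectivity.

### 3.1 Basic construction

We need a local search that is cheaper than the naive one.

**Lemma 1** *For $1\le i\le h$ there is a deterministic procedure which, started at $x$, returns to $x$ after at most $\lambda^{i+2}$ moves with a map of a connected set $A_i(x)\ni x$. This set has at most $\lambda^{i+1}/2$ vertices. It contains $B(x,r)$ whenever $r\le\lambda^i$ is a power of two and $|B(x,2r)|\le\lambda^i$.*

The proof is in the appendix. The construction has five steps.

1. *Marks.* For $1\le i\le h$, each vertex joins a set $M_i$ with probability $\min(1,\lambda^{2-i})$. The *weight* of $v$ is $\omega(v)=\max\{\lambda^i:v\in M_i\}$.
2. *Shortcuts.* Distinct $u,v\in M_i$ are joined by a shortcut of scale $i$ if $u\in A_i(v)$ and $v\in A_i(u)$. The graph $H^+$ consists of the shortcuts and the non-loop edges of $H$. Its degrees may exceed $2\lambda$. Its distance is denoted $d^+$.
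3. *Terminals.* Each vertex $v$ becomes a terminal with probability $\omega(v)/\lambda^h$, and the root always does. Let $V'$ be the set of terminals. Note that $M_h\subseteq V'$.
4. *Tours.* Replace each edge of $H^+$ by $\lambda$ arcs in each direction. Add at each vertex $v$ one directed loop $o(v)$, its *home arc*. A *layer* chooses at every vertex a uniformly random bijection from incoming to outgoing arcs. This partitions the arcs into closed trails, called *tours*. A *segment* runs along a tour from the home arc of a terminal to the next such arc, which may be the same one.
5. *Coarse graph.* Draw $\lambda$ layers. The graph $H'$ has vertex set $V'$ and one edge for each segment of each layer. A terminal has a forward and a backward port in each layer, so its degree is $2\lambda$.

The random choices come from $\lambda+2$ independent random functions of the vertex name: one for the marks, one for the terminal coins, and one per layer. Each function is $\lambda^{h+14}$-wise independent. In particular, whether a vertex is a terminal does not depend on the edges of $H$.

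Each value is a uniform bit string or a uniform permutation of $\lambda^5$ symbols. The latter induces a uniform permutation of any smaller set. These ranges are products of sets of prime size $p\le\lambda^5$. For each factor we take one coordinate of a random polynomial over $\mathbb F_{p^{2b}}$. The seed thus has $\lambda^{h+O(1)}$ bits, and a value is computed in time $\lambda^{O(h)}$. We use limited independence only through the following fact.

> **(F)** A procedure that adaptively reads at most $\lambda^{h+14}$ values of each function has the same output distribution as under full independence.

**Proposition 1** *For every graph $H$, the following statements all hold with probability at least $1-2^{-10b}$.*

*(a) If $|V|\ge\lambda^h$, then $|V'|\le\lambda^{4-h}|V|$.*

*(b) Every vertex whose component has at least $\lambda^h$ vertices has a terminal among its $\lambda^h$ nearest vertices.*

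*(c) A move in $H'$ can be carried out with at most $\lambda^{h+18}$ moves in $H$ and $\lambda^{h+O(1)}$ bits of memory.*

*(d) Two terminals are connected in $H'$ if and only if they are connected in $H$.*

The rest of the section proves this proposition.

### 3.2 The role of shortcuts

Call the marks *good* if the following hold for all $x$ and $i$:

- **(M1)** if the component of $x$ has at least $\lambda^{i-1}$ vertices, then one of the $\lambda^{i-1}$ nearest vertices of $x$ is in $M_i$;
- **(M2)** $|A_i(x)\cap M_i|\le\lambda^3$.

Condition (M1) is automatic for $i\le2$. For $i>2$ it fails with probability at most $(1-\lambda^{2-i})^{\lambda^{i-1}}\le e^{-\lambda}$. The count in (M2) has mean at most $\lambda^3/2$, so a Chernoff bound applies. Both estimates use (F). The marks are therefore good except with probability $2h|V|e^{-\lambda}$.

Say that $y$ is *$i$-close* to $x$ if they lie in the same component and $|B(x,d(x,y)-1)|<\lambda^i$. Each of the $\lambda^i$ nearest vertices of $x$ is $i$-close to $x$.

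**Lemma 2** *If the marks are good and $y$ is $h$-close to $x$, then $d^+(x,y)\le(\lambda-1)/2$.*

Proof: Let $\rho_i$ be the largest value of $d^+(x,y)$ with $y$ $i$-close to $x$. Then $\rho_0=0$.

Let $i\ge1$, let $y$ be $i$-close to $x$, and fix a shortest path from $x$ to $y$ in $H$. Its length is less than $\lambda^i$. For a vertex $a$ on the path put $\delta=d(a,y)-1$. Since $B(a,\delta)\subseteq B(x,d(x,y)-1)$, we have
$$|B(a,\delta)|<\lambda^i. \tag{1}$$
Suppose $\delta\ge14$. Let $\ell=\lfloor\delta/14\rfloor$, and let $a'$ be the vertex $\ell$ steps further along the path. We claim that
$$d^+(a,a')\le2\rho_{i-1}+1. \tag{2}$$

This is clear if one of $a,a'$ is $(i-1)$-close to the other. Otherwise both $B(a,\ell-1)$ and $B(a',\ell-1)$ have at least $\lambda^{i-1}$ vertices. By (M1), they contain vertices $u,u'\in M_i$ that are $(i-1)$-close to $a$ and $a'$ respectively. Then $d(u,u')<3\ell$.

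Let $r$ be the power of two in $[3\ell,6\ell)$, so that $r<\lambda^i$. Both $B(u,2r)$ and $B(u',2r)$ lie in $B(a,14\ell)$. By (1) and Lemma 1, $u'\in A_i(u)$ and $u\in A_i(u')$. Hence $u$ and $u'$ are equal or joined by a shortcut, which proves (2).

Passing from $a$ to $a'$ multiplies $\delta-13$ by at most $13/14$. Starting from $x$, after at most $1+14h\ln\lambda$ such steps we are within 14 edges of $y$. Thus
$$\rho_i\le(1+14h\ln\lambda)(2\rho_{i-1}+1)+14 .$$
It follows that $\rho_h+1\le(50h\ln\lambda)^h\le\lambda/2$. □

### 3.3 Nearby vertices share a tour

The next lemma explains the choice of $\lambda$ parallel arcs. It makes no assumption on the rest of the graph.

**Lemma 3** *Consider a finite directed multigraph with equal in- and out-degree at each vertex, and independent uniform bijections at its vertices. Let $v_0,\dots,v_\ell$ be distinct vertices, with $1\le\ell\le\lambda$ and with $\lambda$ specified arcs from each $v_i$ to $v_{i+1}$. Then a given loop at $v_0$ and a given loop at $v_\ell$ lie on the same tour with probability at least $1/6$.*

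Proof: Let $C$ be the tour through the loop at $v_0$. Let $p_i$ be the probability that $C$ visits $v_i$, so $p_0=1$. Let $X_i$ be the number of specified arcs from $v_i$ to $v_{i+1}$ that lie on $C$.

Fix a vertex $v$ and condition on the bijections at all other vertices. Following an outgoing arc of $v$ until it first returns to $v$ gives a *strand*. The tour $C$ visits $v$ exactly when the loop at $v_0$ lies on a strand, and this is determined by the conditioning. The bijection at $v$ induces a uniform permutation of the strands. Two distinct strands therefore lie on the same tour with probability $1/2$.

Take $v=v_i$. The specified arcs to $v_{i+1}$ begin distinct strands, so
$$\mathbf E X_i\ge p_i\lambda/2 .$$
Now take $v=v_{i+1}$. The same arcs end distinct strands, and at most one of these contains the loop at $v_0$. Hence
$$\mathbf E X_i\le p_{i+1}(\lambda+1)/2 .$$
Together these give $p_\ell\ge(1+1/\lambda)^{-\ell}\ge1/e$. The loop at $v_\ell$ is itself a strand at $v_\ell$. It thus lies on $C$ with probability at least $1/(2e)>1/6$. □

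### 3.4 Analysis of size and cost

A vertex other than the root is a terminal with probability at most $h\lambda^{2-h}$. If $|V|\ge\lambda^h$, split $V$ into groups of between $\lambda^h$ and $2\lambda^h$ vertices. By (F) and a Chernoff bound, a group has more than $\lambda^4$ terminals with probability at most $e^{-\lambda}$. So (a) fails with probability at most $|V|e^{-\lambda}$.

From now on fix good marks. Part (b) follows from (M1) and $M_h\subseteq V'$. By (M2), each vertex has at most $\lambda(2\lambda+h\lambda^3)+1<\lambda^5$ incoming arcs, so the bijections are well defined.

At a vertex $v$, the token lists the edges of $H^+$ as follows. It first probes the ports of $v$. Then, for each $i$ with $v\in M_i$, it computes $A_i(v)$, walks to each $u\in A_i(v)\cap M_i$, computes $A_i(u)$ and comes back. Doing this and then crossing one edge of $H^+$ takes at most $\lambda^6\omega(v)$ moves.

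An arc is identified at either end by its direction, its copy number, and either its port or its scale and other endpoint. The token can therefore apply the bijection at $v$, or its inverse, and follow a tour in either direction.

Call a layer *short* if the distinct vertices of each of its segments have total weight at most $\lambda^{h+7}$. Follow a tour from any home arc, until it meets the home arc of a terminal or closes up. Reveal the coin and the bijection of each vertex when it is first reached.

At a new vertex $v$, the conditional probability that $v$ is a terminal and that the next arc is $o(v)$ is at least $\omega(v)\lambda^{-h-5}$. The probability of passing new vertices of total weight $\lambda^{h+6}$ without stopping is thus at most $e^{-\lambda}$. This experiment is covered by (F). The first and last vertices add weight at most $2\lambda^h$, so
$$\mathbf P(\text{a given layer is not short})\le|V|e^{-\lambda}. \tag{3}$$

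A segment visits each vertex at most $\lambda^5$ times. If all layers are short, following a segment takes at most $\lambda^5\cdot\lambda^6\cdot\lambda^{h+7}$ moves. The token stores only the seed, the current arc and the local maps. This proves (c).

### 3.5 Connectivity

Call a layer *ideal* if its bijections are fully independent. Inequality (3) also holds for an ideal layer. By Markov's inequality, except with probability $100|V|e^{-\lambda}$, the set $V'$ is such that an ideal layer is short with conditional probability at least $0.99$. Fix such a $V'$.

Let $X$ be a nonempty proper subset of the terminals of one component of $H$. Colour $X$ red and all other terminals blue. We claim that
$$\mathbf P(\text{a layer has a segment with ends of different colours})\ge1/7. \tag{4}$$

For $x$ in this component, let $\tau(x)$ be a nearest terminal. It is $h$-close to $x$, either by (b) or because the component is small. Some edge $xy$ of $H$ has $\tau(x)$ red and $\tau(y)$ blue. By Lemma 2, a shortest path $P=(v_0,\dots,v_\ell)$ in $H^+$ from a red to a blue terminal has $\ell\le\lambda$. Its inner vertices are not terminals.

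Take an ideal layer and condition on the bijections outside $P$. Follow each arc that leaves the vertex set of $P$ until it returns to $P$ or meets the home arc of a terminal. In the second case call it an *exit*, and give it the colour of that terminal. Define coloured *entries* by following the arcs that enter $P$ backwards. There are as many entries as exits.

Every segment that visits $P$ begins with an entry, $o(v_0)$ or $o(v_\ell)$. It ends with an exit, $o(v_0)$ or $o(v_\ell)$. These segments match the beginnings to the ends bijectively. So if the numbers of red entries and red exits differ, one of the segments has ends of different colours.

Otherwise, join each exit to a different entry of the same colour, and replace every stretch outside $P$ by a single arc. This gives a directed multigraph on the vertices of $P$ to which Lemma 3 applies. With probability at least $1/6$, the arcs $o(v_0)$ and $o(v_\ell)$ lie on one of its tours. That tour is a concatenation of segments whose colours agree at each junction. One of these segments must have ends of different colours.

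Hence, with probability at least $1/6-1/100>1/7$, an ideal layer has a segment that visits $P$, has at most $\lambda^{h+7}$ distinct vertices, and has ends of different colours. This event is decided by following each arc incident to $P$, in both directions, through at most $\lambda^{h+7}$ distinct vertices. Fewer than $\lambda^{h+14}$ bijections are read, so (F) gives (4).

Now add the layers one at a time, as in Borůvka's algorithm. After $t$ layers, let $Z_t$ count the components on $V'$ that do not yet contain all terminals of their component of $H$. By (4), the next layer joins each of them to another with probability at least $1/7$. If $Y$ of them are joined, then $Z_{t+1}\le Z_t-Y/2$. Therefore $\mathbf EZ_{t+1}\le\frac{13}{14}\mathbf EZ_t$, and
$$\mathbf P(Z_\lambda>0)\le|V|e^{-\lambda/14}.$$
Conversely, every edge of $H'$ corresponds to a walk in $H$. This proves (d).

All the failure probabilities sum to at most $2|V|e^{-\lambda/14}\le2^{-10b}$, because $|V|\le2^{2b}$ and $\lambda\ge200b$. Proposition 1 follows. □

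## 4 The Census method

### 4.1 Counting procedure

Let $H_0$ have one vertex for each pair (peer, port). Join the two ends of each link, and join consecutive ports of each peer. This graph is connected, has $2m$ vertices and has degree at most 3. A move costs at most one hop. The root $z$ is the first port of the initiator.

Apply Section 3 repeatedly, with $2b$ independent seeds. This gives graphs $H_{j+1}=H_j'$ on vertex sets $V_0\supseteq V_1\supseteq\cdots$. Let $J$ be the first index with $|V_J|\le\lambda^h$. In describing the procedure, we assume that the conclusions of Proposition 1 hold at every level. Then every $H_j$ is connected.

For $j<J$ and $x\in V_j\setminus V_{j+1}$, a naive search in $H_j$ finds a nearest vertex of $V_{j+1}$. The *parent edge* of $x$ is the first edge of the path found. It leads strictly closer to $V_{j+1}$. The parent edges therefore form a spanning forest of $H_j$, with one tree for each vertex of $V_{j+1}$.

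A tree is traversed by reverse search. At a vertex, the token tries the ports in order. After each move it checks whether it has arrived by the parent edge of the new vertex. If so it continues from there, and otherwise it steps back. When the ports are exhausted, it recomputes the parent edge, crosses it, and resumes after the arrival port.

The full procedure is as follows.

1. Find $J$ and the set $V_J$ by naive searches from $z$ in $H_0,H_1,\dots$
2. For each $u\in V_J$, walk to $u$ in $H_J$, call $\mathrm{Visit}_J(u)$, and return to $z$.
3. $\mathrm{Visit}_{j+1}(u)$ traverses the tree of $u$ in $H_j$ and ends at $u$. It calls $\mathrm{Visit}_j(u)$ at the start, and $\mathrm{Visit}_j(x)$ whenever it descends to a vertex $x$.
4. $\mathrm{Visit}_0(x)$ reports the current peer if $x$ is its first port.

### 4.2 Cost/size trade-off

**Theorem 1** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$, a token of $O_\varepsilon(b^{C/\varepsilon})$ bits has the following property. On every static connected overlay with $m$ links and distinct $b$-bit identifiers, with probability at least $1-2^{-b}$, it reports each peer exactly once, while at that peer, and stops at the initiator after*
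$$O_\varepsilon\big(b^{C/\varepsilon}\,m^{1+\varepsilon}\big)$$
*hops.*

Proof: The seed used to coarsen $H_j$ is independent of $H_j$. So Proposition 1 holds at all levels except with probability $2b\cdot2^{-10b}\le2^{-b}$. Assume that it does.

By (a), $|V_j|\le2m\lambda^{(4-h)j}$ for $j\le J$. Each $V_j$ contains the root, so
$$\lambda^{(h-4)J}\le2m .$$
In particular $J<2b$.

The trees at level $j$ partition $V_j$. By downward induction, $\mathrm{Visit}_j(x)$ is called exactly once for each $x\in V_j$. Each peer is therefore reported exactly once.

The procedure asks for at most $\lambda^{2h+4}|V_j|$ moves in $H_j$, not counting those that implement moves at higher levels. By (c), each costs at most $\lambda^{(h+18)j}$ hops. For $j\le J$,
$$|V_j|\,\lambda^{(h+18)j}\le2m\,\lambda^{22j}\le(2m)^{1+22/(h-4)}\le(2m)^{1+\varepsilon}. \tag{5}$$
The total is at most $2b\,\lambda^{2h+4}(2m)^{1+\varepsilon}$ hops.

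At any moment, each level has at most one call to Visit and one move in progress. These and the seeds occupy $\lambda^{h+O(1)}$ bits in all. □

For $b=O(\log N)$, applying the theorem with $\varepsilon/2$ gives the bounds stated in the introduction. The failure probability is at most $1/N$.

Any one-pass computation can be run on the reports, with its memory added to the token. This gives $N$ and $\sum_j\phi(j)$ exactly. Reservoir sampling with independent coins gives a peer that is exactly uniform, conditionally on the success of the census.

*Remark 1* The exponent of $m$ cannot be below 1. Suppose a token counts correctly with probability at least $3/4$ on every overlay. If it avoided some link with probability above $1/2$, it would fail with probability above $1/4$ once a new peer is inserted on that link. So it makes at least $m/2$ hops in expectation on any overlay that leaves an identifier unused.

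The theorem also applies to graphs that are too large to write down. It gives a substitute for reverse search that needs no problem-specific parent function.

**Corollary 1** *Fix $\varepsilon>0$. Consider an undirected graph on $b$-bit strings whose neighbour lists can be computed in time $\mathrm{poly}(b)$. With probability at least $1-2^{-b}$, the $N$ vertices in the component of a given vertex can be listed without repetition in space $\mathrm{poly}(b)$ and time $N^{1+\varepsilon}\mathrm{poly}(b)$.*

Proof: We may take $\varepsilon\le1$. Simulate the token, finding arrival ports by scanning neighbour lists. Here $m\le N\,\mathrm{poly}(b)$. A move in $H_{j+1}$ takes $\lambda^{O(h)}$ time besides its moves in $H_j$. A move in $H_j$ thus takes time $\lambda^{(h+18)j}\mathrm{poly}(b)$, and (5) applies. □

### 4.3 Minimum spanning trees

Suppose each link has a $b$-bit cost, such as a latency, that can be read at both ends. Its *key* is this cost followed by the identifiers of its ends in increasing order. Keys are distinct positive integers below $2^{3b}$.

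**Theorem 2** *Under the assumptions of Theorem 1, and with the same bounds on size, hops and failure probability, a token can report the key of each link of a minimum spanning tree exactly once, and report nothing else.*

Proof: For a threshold $\theta\ge0$, obtain $H_0^\theta$ from $H_0$ by removing the links with key above $\theta$. A move along a removed link crosses it, comes back, and counts as a loop. A move thus costs at most two hops.

Build graphs $H_j^\theta$ from $H_0^\theta$ with the same seeds as before. They have the same vertex sets $V_j$. There are at most $m+1\le2^{2b}$ different graphs $H_0^\theta$. So Proposition 1 holds for all of them, at all levels, except with probability $2^{2b}\cdot2b\cdot2^{-10b}\le2^{-b}$.

The *level* of $x\in V_0$ is the largest $j\le J$ with $x\in V_j$. Order the vertices by level, and then by name. Let $\theta(x)$ be the least threshold at which the component of $x$ in $H_0^\theta$ contains a larger vertex. It is defined for every vertex but the largest.

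Let $\theta$ increase from 0, as in Kruskal's algorithm. When it reaches the key of a tree link, two components merge, and exactly one of their two maxima stops being a maximum. At any other key the components do not change. Hence $x\mapsto\theta(x)$ is a bijection from the vertices with $\theta(x)>0$ to the keys of the tree.

Let $x$ have level $j$. All larger vertices lie in $V_j$. By (d), we can decide whether $\theta(x)\le\theta$ inside $H_j^\theta$. One naive search suffices: it exhausts the component, or else $j<J$ and by (b) it finds a vertex of $V_{j+1}$. Bisection therefore finds $\theta(x)$ with at most $3b+2$ searches.

The token does this during $\mathrm{Visit}_j(x)$, and reports $\theta(x)$ if it is defined and positive. This adds at most $\lambda^{2h+3}|V_j|$ moves at level $j$, which (5) again covers. □

## 5 The cost of an Euler tour

The census is free to choose the order of its reports. We now show that the order imposed by an Euler circuit is expensive.

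The bound holds in a more permissive model. An algorithm has $S$ bits of memory, and free access to the step number and to random bits. In one step it probes any port of any vertex, or outputs one link. A token is a special case, with $O(\log N)$ further bits for its position.

**Theorem 3** *There is a constant $c>0$ such that the following holds for $N\ge3$ and $S\ge\log_2N$. Suppose an algorithm is given a simple graph with at most $N$ vertices, all of degree 2 or 4, and a vertex of it. Suppose that on every such input, with probability at least $1/2$, it lists an Euler circuit of that vertex's component, in order, within $T$ steps. Then*
$$T\ge cN(N/S)^{1/5}.$$

The proof hides cut vertices in a random graph. At a cut vertex, one way of continuing the circuit loses a part of the graph for good. A fast algorithm cannot tell these vertices from the others.

Proof: We use multigraphs on $n=\lfloor N/5\rfloor$ vertices with four half-edges, or *stubs*, each. Subdividing every edge twice, and naming the new vertices after the stubs, gives an input of the required form. A probe in it reveals at most one edge of the multigraph. By doubling $T$, we may assume that each edge is probed as it is output.

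Let $C_1$ be a large integer constant, and let $c_0$ be small in terms of $C_1$. Put
$$R=\lfloor c_0(n/S)^{1/5}\rfloor,\quad M=R^2,\quad K=\Big\lfloor\frac{n}{2M+2}\Big\rfloor,\quad L=C_1SM,\quad q=RL .$$
We may assume that $R$ exceeds any given constant. Otherwise the bound $T\ge N$, forced by a cycle, is enough. The choice of $c_0$ ensures $q\le K/10$.

Colour the stubs with $0,1,\dots,K$, uniformly at random subject to the following rules. For each $i\ge1$, there are $M$ vertices with all stubs of colour $i$. There is also one *gate*, which has two stubs of colour $i$ and two of colour 0. The remaining $n_0\ge n/2$ vertices have all stubs of colour 0. Now match the stubs uniformly within each colour.

Suppressing the gates in the colour-0 graph leaves a uniform matching on the stubs of these $n_0$ vertices. The probability that it is disconnected is at most
$$\sum_{1\le s\le n_0/2}\binom{n_0}{s}\binom{2n_0}{2s}\Big/\binom{4n_0}{4s}\le\sum_{1\le s\le n_0/2}\binom{n_0}{s}^{-1}=O(1/n).$$
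Start the algorithm at one of these vertices. We can then fix its random bits so that, with probability at least $1/3$ over the input, it lists an Euler circuit with at least $n$ edges of colour 0.

The following lemma is proved in the appendix.

**Lemma 4** *There is an absolute constant $c_1>0$ with this property. For a fixed decision tree that makes at most $q$ probes and outputs only probed edges, the probability that its output is a stretch of an Euler circuit with at least $L$ edges of colour 0 is at most $2e^{-c_1L/M}$.*

Suppose $T\le nR/2$, and cut the computation into blocks of $q$ steps. There are at most $n/L$ blocks. In a successful run, some block therefore outputs at least $L$ edges of colour 0. A block is a decision tree determined by its index and its initial memory. Lemma 4 gives
$$1/3\le n\,2^S\cdot2e^{-c_1C_1S},$$
which is false for large $C_1$. Hence $T>nR/2$. □

## 6 Conclusion

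On a static connected overlay with distinct $O(\log N)$-bit identifiers, one token of polylogarithmic size can count the peers exactly, aggregate their data and list a minimum spanning tree. For any fixed $\varepsilon>0$ it needs $O(m^{1+\varepsilon})$ hops, with high probability and whatever the expansion. Listing an Euler circuit in order with the same memory needs $N^{6/5-o(1)}$ steps on some overlays of bounded degree.

These results are asymptotic. The powers of $\log N$ are large, and we have not simulated the method. The analysis does not cover churn or loss of the token. We leave open whether $O(\log N)$ bits suffice for an almost linear census, and what the right exponent is in Theorem 3.

## 7 Appendix

### 7.1 Proof of Lemma 1

Put $k=\lambda^i$ and $\Delta=2\lambda$, and fix $r\le k$. The procedure keeps a map of the edges it has seen, and a tree rooted at $x$. To *open* a vertex is to cross each of its edges and come back. Vertices seen for the first time become its children, in port order.

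The contour of the tree is the closed walk around it that crosses each tree edge twice. Once a vertex is open, its tree neighbours and their cyclic order never change.

While some unopened vertex $y$ lies within distance $r$ of $x$ on the map, choose the one with the least name and perform a *phase*:

1. Walk to $y$, open it, and choose a position of the contour at $y$.
2. Follow the contour from that position for $r$ steps, opening each unopened vertex on arrival. Then retrace these steps.
3. Do the same in the opposite direction, and walk back to $x$.

If the tree has no edges, the contour walks are skipped. The procedure returns to $x$ and stops if it is about to open a $(k+1)$-th vertex.

Each contour step starts from an open vertex, so it is also a step along the contour of the final tree. That contour has length at most $2\Delta k$. A completed phase leaves open every vertex within $r$ contour steps of its starting position. Later phases start at unopened vertices, so the starting positions are more than $r$ apart. There are thus at most $1+2\Delta k/r$ phases. Each takes at most $6r$ moves besides the openings, and the total is at most $20\Delta k$ moves.

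Every opened vertex lies in $B(x,2r)$. If $|B(x,2r)|\le k$, the procedure is therefore not stopped early. It then opens all of $B(x,r)$, because a nearest unopened vertex would appear on the map at its true distance. The opened set is connected, since the parent of an open vertex is open.

Let $A_i(x)$ be the union of the opened sets for $r=1,2,4,\dots,k$. There are at most $1+h\log_2\lambda\le\lambda/40$ values of $r$, which gives both bounds. □

### 7.2 Proof of Lemma 4

Assume that no edge is probed twice. Let $\Gamma$ be the graph of probed edges and $U$ its vertex set, so $|U|\le2q$. The leaf reached determines $\Gamma$ and the output $W$. We need only consider leaves at which $W$ is a trail. A *record* consists of a leaf and the colours of all stubs at $U$.

A *site* is a component of $\Gamma-E(W)$ that is a tree with at most $8R$ edges and contains exactly one vertex $v$ of $W$. We also require that $W$ visits $v$ once, and not as an endpoint. Sites are vertex-disjoint and are determined by the leaf.

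A site is *plain* if all its stubs have colour 0. It is *fatal* if the two stubs of $W$ at $v$ have colour 0, and all its other stubs have a single colour $i\ge1$ that appears nowhere else in $U$.

At a fatal site, $v$ is the gate of colour $i$, and $W$ pairs its two stubs of colour 0. A circuit containing $W$ could then never pass between colours 0 and $i$. So if $W$ is a stretch of an Euler circuit, no site is fatal.

*There are many plain sites.* Reveal the colours at each vertex when it is first touched. Given the past, a probe finds an edge of colour 0 whose far end is already touched with probability $O(q/n)$. It touches a new gate with probability $O(1/M)$, unless it probes a colour $i\ge1$ of which $M$ edges are already known. This exception accounts for at most $q/M$ gates.

We have $q^2/n+q/M=O(L/R)$. By a Chernoff bound, except with probability $2^{-L/100}$, at most $L/20$ gates are touched and the colour-0 part $\Gamma_0$ of $\Gamma$ has cycle rank $\beta\le L/100$. Assume this, and suppose that $W$ has at least $L$ edges of colour 0.

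These edges form a trail $W_0$, because an excursion into another colour begins and ends at the same gate. The trail $W_0$ has at least $L-\beta$ distinct vertices. At most $\beta+2$ of them are repeated or are endpoints.

A component of $\Gamma_0-E(W_0)$ with $s\ge1$ vertices of $W_0$ and cycle rank $r$ contributes $s-1+r$ to $\beta$. So at most $2\beta$ vertices of $W_0$ lie in components with $s-1+r\ge1$. The components of the other vertices are disjoint trees. At most $L/20$ of these contain a gate, and at most $q/(8R)=L/8$ have more than $8R$ edges. This leaves at least
$$L-4\beta-2-L/20-L/8\ge L/2$$
plain sites.

*Many plain sites make a fatal site likely.* Consider a record with $g$ gates, $a_i$ vertices entirely of colour $i$, and $q_i$ edges of colour $i$. Write $(x)_a$ for a falling factorial. The numbers of stubs of each colour are $D_0=4n_0+2K$ and $D_i=4M+2$ for $i\ge1$. The record has probability
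$$\frac{(n_0)_{a_0}\prod_{i\ge1}(M)_{a_i}}{(n)_{|U|}\;6^{g}}\;\prod_{i\ge0}\;\prod_{s=0}^{q_i-1}\frac1{D_i-1-2s}.$$

Recolour a plain site with $t\le8R$ edges so that it becomes fatal, using a given unused colour. The leaf does not change. The probability is multiplied by at least
$$\frac{(M-t)^t}{6\,n_0^{t+1}}\Big(\frac{D_0-2q}{4M+2}\Big)^t\ge\frac1{6n}\Big(1-\frac{t+1}{M}\Big)^t\ge\frac{c_2}{n},$$
where $c_2>0$ is absolute. Here we used $q\le K$ and $M=R^2$. The same estimate applies when several sites are recoloured in turn. At every stage at least $K-2q\ge K/2$ colours are unused.

Call a site *free* if it is plain or fatal. Group the records by their leaf, their set of free sites, and their colours outside the free sites. Recolouring a plain site as above keeps a record in its group. Each group has at most one record with no fatal site.

In a group with $f$ free sites, sum over all subsets of them and all choices of colours. The total probability of the group is at least $(1+c_2K/(2n))^f$ times that of its record with no fatal site. Consequently,
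$$\mathbf P(\text{at least }L/2\text{ plain sites and no fatal site})\le\Big(1+\frac{c_2K}{2n}\Big)^{-L/2}\le e^{-c_1L/M}$$
for a small absolute constant $c_1$. Adding the exceptional probability $2^{-L/100}$ proves the lemma. □
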